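# A Galois Obstruction to Constant-Size Communication Pattern Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borowsky and Gafni showed in 1997 that wait-free read/write memory solves the same tasks as one fixed round of communication, repeated. Velázquez, Castañeda, and Rosenblueth describe such a round in dynamic epistemic logic by a *communication pattern model* of constant size. We ask whether a description of this kind still exists when the memory is extended with other objects. We allow any finite pattern model whose preconditions are epistemic formulas about requests that the agents make in the current round.

We prove that no such model captures a wait-free model that solves a *twisted covering task* but not two-agent consensus. This holds for any number $n\ge2$ of agents. The objects concerned are necessarily nondeterministic; equality negation is an example. With $k\ge3$ instances of the covering task, the agents solve a task for which every implementable pattern model needs $2^k$ patterns, however many rounds it is given. The reason is that rounds build chains of subgroups of small index, whereas asynchronous calls generate alternating groups.

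For two agents we prove a partial converse. One pattern model, itself unable to solve consensus, solves every consensus-free task whose symmetry groups have subgroup chains with indices below a given bound.

## 1 Introduction

An asynchronous system is much easier to analyze once it has been replaced by a single round that is repeated. The round can then be studied as a subdivision, as a set of graphs, or as an epistemic update. Our objective is to show that for a whole range of wait-free models no finite round will do, and to identify the invariant responsible.

**Context.** The Iterated Immediate Snapshot (IIS) model solves exactly the tasks that are wait-free solvable with registers [2]. Goubault, Ledent, and Rajsbaum [14] represent IIS by action models, which grow exponentially with the number of rounds. Velázquez, Castañeda, and Rosenblueth [23] ask whether communication in a distributed model can be described compactly. Their communication pattern models give a constant-size description of every oblivious dynamic network, and so of IIS.

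The equivalence of [2] has been extended to memories with certain other objects [13, 12]. This suggests that a memory with finitely many finite one-shot objects should always have a constant-size description. One would place a fresh instance of each object in every round or, failing that, design a more elaborate round.

**Contributions.** We show that both attempts can fail. We work with pattern models in which the agents choose a request in each round. Preconditions may be arbitrary epistemic formulas about the current requests, but no hidden state is carried between rounds. This includes oblivious adversaries, iterated affine tasks, and iterated calls to any finite task.

In a *covering task* [11, 7], the input vector and the output of any one agent determine all the other outputs. Following cycles of input vectors permutes the legal outputs. We call the task *twisted* if no output is fixed by all these permutations. For two agents, these are exactly the covering tasks that registers cannot solve.

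Our main result, Theorem 2, applies to every wait-free model that solves some twisted covering task and in which some two agents cannot solve consensus. No pattern model solves the same tasks as such a model. Moreover, $k\ge3$ instances of the covering task suffice for a task that requires implementable pattern models of size at least $2^k$. Here exponential size cannot be traded for additional rounds.

Theorem 3 is a partial converse for two agents. If we ask only that the pattern model be unable to solve consensus, then for consensus-free tasks large symmetry groups are the only obstacle to small size. The construction also gives a pattern model whose iteration cannot solve consensus, although two asynchronous instances of its round can.

**Structure of this paper.** Section 2 explains the obstruction on an example, and Section 3 gives the definitions. Section 4 studies covering tasks in the wait-free model. Section 5 proves the main result and Section 6 its partial converse. Section 7 discusses earlier work, and Section 8 concludes.

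## 2 An Overview of the Obstruction

The discussion in this section is informal.

**The issue.** Consider an object to which agents $a$ and $b$ give bits $x$ and $y$, and which returns bits $\alpha$ and $\beta$ with $\alpha\oplus\beta=x\wedge y$. The first caller may receive either bit. This is the relation of the Popescu–Rohrlich box [21].

On input $(0,0)$ the agents obtain a common bit. Now walk through the inputs
$$(0,0),\ (1,0),\ (1,1),\ (0,1),\ (0,0),$$
at each step keeping the output of the agent whose input is unchanged. The common bit comes back flipped. Agents can place themselves on adjacent points of such a walk by approximate agreement.

With two instances, the agents share two bits. If they call instance 1 first, they can flip the second bit conditionally on the first. If they call instance 2 first, they can flip the first bit conditionally on the second. They can also pass from one order to the other, since the order is irrelevant while all inputs are $0$. Together these moves generate every permutation of the four outcomes.

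**A glimpse of the proof.** In a round-based model the order of the instances is fixed. The outcomes form a tree, and a cycle of inputs can only act as an automorphism of this tree. If the tree is binary, there is no automorphism of order three. More generally, a round with $m$ outcomes can only pass from a group to a subgroup of index at most $m$. A large alternating group has no such proper subgroup, so further rounds make no progress. The same reasoning shows that a tower of field extensions of bounded degree cannot solve general equations of high degree.

## 3 Distributed computing models and their descriptions

There are $n\ge2$ agents. A *task* consists of a finite non-empty set of input vectors and, for each input vector $I$, a finite non-empty set $\Delta(I)$ of output vectors.

**Wait-free models.** Let $\mathcal O$ be any collection of shared objects, possibly nondeterministic. In the model $\mathrm{WF}(\mathcal O)$, deterministic asynchronous agents use registers and finitely many instances of objects from $\mathcal O$. A protocol *solves* a task if, on every input vector $I$, each agent outputs after finitely many of its own steps, and every complete execution yields a vector in $\Delta(I)$. Every partial execution can be completed. A run is *solo* if only one agent takes steps.

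We use two standard forms of approximate agreement, both available with registers [16].

- Given a subdivision of a graph, agents that start at the ends of one edge can move to the ends of one edge of its subdivision. An agent that sees no other starting vertex stays where it is.
- For two agents $a,b$, running $j$ rounds of IIS places $a$ on an even position and $b$ on an adjacent odd position of the path $0,\dots,3^j$. An agent is at its own end of the path exactly when it has heard nothing. By folding, this gives agreement on any path of odd length, with a solo agent staying at its own end.

**Pattern models.** We take the definition of [23], and let the agents control the atoms.

**Definition 1 (Pattern model).** A *pattern model* is a tuple $\mathcal P=(CP,R,\mathit{Pre},\overline N)$, where $CP$ is a finite set of patterns, $R_a$ is an equivalence relation on $CP$ for each agent $a$, and $\overline N(cp,a)$ is the set of agents that $a$ hears in $cp$. Each precondition $\mathit{Pre}(cp)$ is an epistemic formula over atoms $\mathit{req}_{a,q}$, read as "$a$ makes request $q$". The *size* of $\mathcal P$ is $|CP|$.

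A set of configurations forms an epistemic model, in which an agent cannot distinguish configurations that give it the same local state. For a given task, $M^0$ is the model of its input vectors. A round of $\mathcal P$ turns $M^{i-1}$ into $M^i$ as follows.

1. Each agent chooses a request as a function of its state. This labels $M^{i-1}$ with atoms.
2. In each configuration, the adversary chooses a pattern $cp$ whose precondition holds there. The protocol must ensure that one exists.
3. The new state of $a$ consists of its old state, the $R_a$-class of $cp$, the set $\overline N(cp,a)$, and the old states of the agents in this set.

Thus $M^i$ is the product $M^{i-1}\odot\mathcal P$ of [23], with worlds that have the same configuration identified.

A sequence $\mathcal P_1,\dots,\mathcal P_r$ *solves* a task if there are request functions, and a decision function on final states, that always produce a legal output vector. A single $\mathcal P$ solves the task if some sequence $\mathcal P,\dots,\mathcal P$ does.

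**Definition 2 (Capturing).** $\mathcal P$ is *implementable* in $\mathrm{WF}(\mathcal O)$ if every task that it solves is solvable in $\mathrm{WF}(\mathcal O)$. It *captures* $\mathrm{WF}(\mathcal O)$ if the two solve the same tasks.

**Covering tasks.** Two input vectors are *adjacent* if they differ for exactly one agent.

**Definition 3 (Covering task).** A task is a *covering task of degree $d$* if its input vectors are connected under adjacency and the following hold.

- Each $\Delta(I)$ consists of $d$ vectors, which give each agent $d$ distinct outputs.
- If $I$ and $I'$ agree on a non-empty set of agents, then $\Delta(I)$ and $\Delta(I')$ have the same restriction to that set.

For adjacent $I,I'$, *transport* is the bijection $\Delta(I)\to\Delta(I')$ that preserves the outputs of the agents whose inputs agree. Fix an input vector $I_0$. The transports along closed walks at $I_0$ form the *monodromy group*, which acts on $\Delta(I_0)$. The task is *twisted* if this action has no fixed point, and *transitive* if it has one orbit.

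As an object, a covering task may be called once by each agent, with inputs that extend to an input vector. The first caller receives any of its $d$ outputs. Each later caller receives the only output consistent with the earlier ones.

The task of Section 2 is twisted. So is *equality negation* [18], in which two agents with inputs in $\{0,1,2\}$ must output equal bits exactly when their inputs differ.

Examples for every $n$ are given by *graph covers* [1]. Take a connected graph, a finite set $X$, and a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $X$ for each edge $uv$. The inputs of the agents are vertices that lie on one edge. Agents with the same input must output the same element of $X$. If those with input $u$ output $x$, then those with input $v$ must output $\pi_{uv}(x)$. The monodromy group consists of the products of edge permutations along closed walks at a base vertex.

## 4 Covering tasks in the wait-free model

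In this section, $T$ is a covering task of degree $d$, with $S=\Delta(I_0)$ and monodromy group $G$. We first bound its power and then show what calls in different orders achieve.

### 4.1 What covering tasks cannot do

The following is an averaged form of the usual valency argument [15].

**Lemma 1.** *No two agents can solve consensus in $\mathrm{WF}(T)$. If a covering task is solvable with registers and $k$ instances of $T$, then its monodromy group preserves a probability distribution whose values are multiples of $d^{-k}$.*

*Proof.* Let only agents $a$ and $b$ take steps, and let each instance answer its first call uniformly at random. Suppose that final states carry labels, and that both agents always finish with the same label. For a reachable configuration $C$, let $\nu_a(C)$ be the distribution of $a$'s label when it runs solo from $C$. Define $\nu_b(C)$ likewise.

We claim that $\nu_a(C)=\nu_b(C)$. Executions have bounded length by König's lemma, so we use backward induction, writing $\nu$ for the common value at later configurations. The claim is immediate if one agent has finished. Otherwise $\nu_a(C)$ is the expectation of $\nu(Cab)$, where $Cab$ results from a step of $a$ followed by a step of $b$. Similarly, $\nu_b(C)$ is the expectation of $\nu(Cba)$.

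If the two steps concern different objects, or are both reads, then $Cab$ and $Cba$ have the same distribution. This also holds if both call the same instance of $T$, because either order gives a uniformly random legal pair of outputs. In the remaining case, both steps access one register and one agent, say $a$, writes. Then $Ca$ and $Cba$ differ only in the state of $b$, so
$$\nu_a(C)=\nu(Ca)=\nu(Cba)=\nu_b(C).$$
This proves the claim.

For consensus, label states by their decisions. With different proposals the two solo distributions differ, a contradiction.

For a covering task on input $J$, label a final state by the vector of $\Delta(J)$ that its output determines. The claim gives a single solo distribution on $\Delta(J)$, whose values are multiples of $d^{-k}$. Adjacent input vectors agree on $a$ or on $b$, so transport preserves this distribution. ∎

Taking $k=0$ recovers the known fact that registers cannot solve a twisted task [11]. For two agents, a fixed point conversely gives a solution without communication.

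### 4.2 Calling instances in different orders

A *line* in $S^k$ is obtained by fixing all coordinates but one. A *line move* applies an element of $G$ to the free coordinate on one line, and fixes all other points. Let $\Gamma_k$ be the group generated by the line moves. A *block* is a product of $k$ orbits of $G$.

**Lemma 2.** *If $T$ is twisted and $k\ge2$, then $\Gamma_k$ contains the alternating group $\mathrm{Alt}(B)$ of every block $B$.*

*Proof.* Let $x,y,z\in B$, where $y$ and $z$ each differ from $x$ in one coordinate, and these coordinates are distinct. There are line moves $\alpha,\beta$ with $\alpha x=y$ and $\beta x=z$. The only point moved by both is $x$. Hence $\alpha\beta\alpha^{-1}=(x\,y)\beta(x\,y)$, and
$$\alpha\beta\alpha^{-1}\beta^{-1}=(x\,y)(z\,y)$$
is a 3-cycle on $\{x,y,z\}$.

Every orbit has at least two elements. So any two points of $B$ that differ in one coordinate lie in such a triple. A set of 3-cycles whose supports connect $B$ generates $\mathrm{Alt}(B)$. ∎

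**Lemma 3.** *Let $U$ be a graph cover with output set $X$, and let $L:S^k\to X$. Suppose that for every edge permutation $\pi$ there is $\gamma\in\Gamma_k$ with $\pi\circ L=L\circ\gamma$. Then $U$ is solvable with registers and $k$ instances of $T$, or of any wait-free protocol for $T$.*

*Proof.* An agent *calls an instance at $I$* by submitting its own entry of $I$ and reading the answer as an element of $\Delta(I)$. Agents that call an instance at the same $I$ read the same element. Suppose that each agent calls at $I$ or at an adjacent $I'$. The submitted vector is then $I$ or $I'$, so the calls are legal, and the elements read are related by transport.

A *strategy* is a procedure that calls each instance once and returns an element of $X$. Two strategies are *compatible* if, whenever each agent follows one of them, all calls are legal and all agents return the same element.

For $K:S^k\to X$, a *plain strategy for $K$* calls the instances at $I_0$, in some order, and applies $K$ to the outcomes. Any two plain strategies for $K$ are compatible, whatever their orders.

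Let $\gamma$ be a line move that applies $g\in G$ to coordinate $j$ when the other coordinates equal $y$. Choose a closed walk $I_0,I_1,\dots,I_t=I_0$ with transport $g^{-1}$. Define the strategy $\sigma_i$ as follows.

1. Call all instances other than $j$ at $I_0$.
2. If their outcomes differ from $y$, call instance $j$ at $I_0$. Otherwise call it at $I_i$, and transport the outcome back to $S$ along $I_i,\dots,I_0$.
3. Apply $K$ to the resulting element of $S^k$.

Consecutive strategies $\sigma_i,\sigma_{i+1}$ are compatible. Moreover, $\sigma_0$ is plain for $K$, and $\sigma_t$ is plain for $K\circ\gamma$. Therefore, for every $\gamma\in\Gamma_k$, a chain of compatible strategies joins any plain strategy for $L$ to any plain strategy for $L\circ\gamma$.

Now place one fixed plain strategy for $L$ at every vertex $u$ of the graph, and read its result as the output for input $u$. Orient each edge $uv$. Expressed as an output for $u$, the result of the strategy at $v$ is given by $\pi_{vu}\circ L$. By hypothesis, a chain of compatible strategies joins the two ends. Subdivide the edge according to this chain.

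The agents run approximate agreement on the subdivided graph, and each follows the strategy at its position. An agent at its own input vertex outputs the result. Any other agent knows the edge, and converts the result by the edge permutation if needed. Compatibility makes the outputs legal. ∎

For transitive tasks, these lemmas show that only the degrees matter.

**Theorem 1.** *Let $T$ be a transitive covering task of degree $d\ge2$, and let $U$ be a transitive graph cover of degree $e$. Then $U$ is solvable in $\mathrm{WF}(T)$ if and only if $e$ divides a power of $d$.*

*Proof.* A transitive group preserves only the uniform distribution, so Lemma 1 gives necessity.

Conversely, choose $k\ge2$ with $e\mid d^k$ and $e<d^k$. Let $L:S^k\to X$ have fibers of equal size. For every permutation $\pi$ of $X$, we have $\pi\circ L=L\circ\gamma$ for some permutation $\gamma$ of $S^k$. Composing with a transposition inside a fiber if necessary, we may take $\gamma$ even. Apply Lemmas 2 and 3. ∎

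## 5 Models with no constant-size description

**Theorem 2 (Main result).** *Suppose that $\mathrm{WF}(\mathcal O)$ solves a twisted covering task $T$, and that some two agents cannot solve consensus in $\mathrm{WF}(\mathcal O)$. For every $k\ge3$ there is a task $U_k$ such that:*

1. *$U_k$ is solvable with registers and $k$ instances of $T$, and hence in $\mathrm{WF}(\mathcal O)$;*
2. *every sequence of pattern models that solves $U_k$, all of them implementable in $\mathrm{WF}(\mathcal O)$, contains a model of size at least $2^k$.*

*Consequently, no pattern model captures $\mathrm{WF}(\mathcal O)$.*

By Lemma 1, the hypotheses hold for $\mathcal O=\{T\}$, whichever twisted task $T$ is chosen.

The proof has three parts. First, we attach to a round a notion of valency that uses no information about the objects. Next, we nest these valencies to obtain a chain of subgroups. Finally, we apply this to the alternating groups of Lemma 2. Throughout, $a$ and $b$ are two fixed agents, and inputs and outputs are tagged with their agent.

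### 5.1 The valency of one round

**Definition 4 (Diagram).** A *diagram* consists of:

- a set of pairs $(u,v)$, with $u$ an input of $a$ and $v$ an input of $b$;
- for each pair, a set $H(u,v)$ of output pairs, regarded as a bipartite graph;
- for each input $w$ that occurs in a pair, a finite non-empty set $S(w)$ of outputs of its agent, all of which are vertices of every graph $H$ that involves $w$.

A wait-free protocol *respects* the diagram if its solo outputs on $w$ lie in $S(w)$, and its output pairs on $(u,v)$ lie in $H(u,v)$.

An *$X$-labeling* is a pair $(w,\lambda)$ with $\lambda:S(w)\to X$. Suppose that $\mu$ maps the vertices of $H(u,v)$ to $X$ and is constant on connected components. We then say that $\mu$ *links* the labelings $(u,\mu|_{S(u)})$ and $(v,\mu|_{S(v)})$.

Let $F(X)$ be the set of $X$-labelings modulo the equivalence generated by links. A map $h:X\to Y$ acts on labelings by composition. It induces a map $F(X)\to F(Y)$, written $\xi\mapsto h\xi$.

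The diagram is *consensus-free* if no labeling with constant value $0$ is equivalent, in $F(\{0,1\})$, to one with constant value $1$. A set $A\subseteq X$ *supports* $\xi\in F(X)$ if some representative of $\xi$ takes all its values in $A$.

**Lemma 4.**

1. *If a wait-free protocol respects a diagram that is not consensus-free, then $a$ and $b$ can solve consensus with that protocol and registers.*
2. *In a consensus-free diagram with all $|S(w)|\le m$, every $\xi\in F(X)$ has a least support. It is non-empty and has at most $m$ elements.*

*Proof.* (1) Take a chain of linked labelings $(w_0,\lambda_0),\dots,(w_t,\lambda_t)$ with $\lambda_0\equiv0$ and $\lambda_t\equiv1$. The two agents alternate along it. A constant labeling is linked to a constant labeling of the other agent. We may therefore assume that $w_0$ belongs to $a$ and $w_t$ to $b$.

Each agent writes its proposal and runs approximate agreement on the chain. It writes its position $j$, runs the protocol on $w_j$, and obtains an output $o$. If $o\in S(w_j)$, it takes the bit $\lambda_j(o)$. Otherwise its run was not solo, so the other agent's position is in memory. It then finds the map $\mu$ that links the two positions, and takes the bit $\mu(o)$.

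In both cases the bit equals $\mu(o)$. The two outputs form an edge, so the bits agree. The agents decide $a$'s proposal on bit $0$ and $b$'s proposal on bit $1$. If $b$ has taken no step, then $a$ runs solo at position $0$ and obtains bit $0$; the case of $b$ is symmetric. Hence the chosen proposal has been written.

(2) Let $A$ and $B$ support $\xi$. If they were disjoint, mapping $A$ to $0$ and everything else to $1$ would contradict consensus-freeness. So choose $c\in A\cap B$. Let $h$ fix $A$ pointwise and send everything else to $c$. Then $h\xi=\xi$, and $h\xi$ is supported by $h(B)\subseteq A\cap B$.

Thus supports are closed under intersection, and a support of minimum size is least. Every representative provides a support with at most $m$ elements, and no support is empty. ∎

### 5.2 Rounds give a chain of subgroups

A *layered protocol* is a wait-free protocol made of layers $\Pi_1,\dots,\Pi_r$ that use disjoint registers and objects. Each agent runs the layers in order, and its output from one layer is its entire input to the next. The protocol has *branching at most $m$* if each layer has at most $m$ solo outputs on each input.

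**Lemma 5.** *Suppose that $a$ and $b$ cannot solve consensus in $\mathrm{WF}(\mathcal O)$. Let a covering task with monodromy group $G$ be solved there by a layered protocol with branching at most $m$. Then there are subgroups*
$$G=G_0\ge G_1\ge\dots\ge G_r,\qquad [G_{i-1}:G_i]\le m,$$
*such that $G_r$ has a fixed point.*

*Proof.* Consider the runs in which only $a$ and $b$ take steps, and both finish each layer before either starts the next. Layer $i$ defines a diagram. Its pairs are the inputs with which the agents can enter that layer, $H(u,v)$ is the set of possible output pairs, and $S(w)$ is the set of solo outputs. By Lemma 4(1), this diagram is consensus-free. Write $F_i$ for the corresponding construction $F$.

Fix an input vector $I$. For each state $w$ that $a$ or $b$ can have after $i$ layers in these runs on input $I$, we define
$$\mathrm{val}_I(w)\in F_{i+1}F_{i+2}\cdots F_r(\Delta(I)).$$
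For $i=r$, it is the vector of $\Delta(I)$ determined by the output $w$. For $i<r$, it is the class of the labeling $(w,\mathrm{val}_I|_{S(w)})$.

We claim that $\mathrm{val}_I(u)=\mathrm{val}_I(v)$ whenever $u$ and $v$ occur together after $i$ layers. For $i=r$, complete the execution: both outputs belong to one vector of $\Delta(I)$. For $i<r$, backward induction shows that $\mathrm{val}_I$ is constant on the components of $H(u,v)$. It therefore links the two labelings.

Let $\xi(I)$ be the common value for $i=0$. Adjacent vectors $I,I'$ agree on $a$ or on $b$, and that agent has the same solo runs from both. On its final solo states, $\mathrm{val}_{I'}$ is the transport of $\mathrm{val}_I$. Hence transport maps $\xi(I)$ to $\xi(I')$. In particular, $G$ fixes $\xi_0=\xi(I_0)$.

The group $G$ acts on each set $X_i=F_{i+1}\cdots F_r(\Delta(I_0))$. Suppose that $G_{i-1}$ fixes $\xi_{i-1}\in F_i(X_i)$. The least support of $\xi_{i-1}$ is then a $G_{i-1}$-invariant subset of $X_i$, with between $1$ and $m$ elements. Choose $\xi_i$ in it, and let $G_i$ be its stabilizer in $G_{i-1}$. The index is at most $m$. At the end, $G_r$ fixes $\xi_r\in\Delta(I_0)$. ∎

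### 5.3 Proof of the main result

*Proof of Theorem 2.* With $S$ and $\Gamma_k$ as in Section 4, let
$$K=\prod_B\mathrm{Alt}(B),$$
where $B$ ranges over the blocks of $S^k$. By Lemma 2, $K\le\Gamma_k$.

Take one triangle for each member of a generating set of $K$, and join the triangles at a common vertex. Put the generator on one edge of its triangle and the identity on the other two. Let $U_k$ be the resulting graph cover with output set $S^k$. Its monodromy group is $K$. Lemma 3, with $L$ the identity, gives statement (1).

Every block has at least $2^k\ge8$ elements, so $K$ has no fixed point. Each $\mathrm{Alt}(B)$ is simple, and its order exceeds $(|B|-1)!$. It therefore acts trivially on every set with fewer than $2^k$ elements. Applying this to cosets shows that $K$ has no proper subgroup of index less than $2^k$.

Now let implementable pattern models $\mathcal P_1,\dots,\mathcal P_r$ of size at most $m$ solve $U_k$. Let $V_i$ be the task whose input vectors are the configurations of $M^{i-1}$, and whose legal outputs on a configuration are its successors in $M^i$. The initial model of $V_i$ is $M^{i-1}$, so $\mathcal P_i$ solves $V_i$ in one round, using the same requests. By implementability, $V_i$ has a wait-free protocol $\Pi_i$.

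Fix an input $w$ of $\Pi_i$ and a configuration $C$ that contains it. Every solo run on $w$ extends to a complete execution on $C$, and $C$ has at most $m$ successors. So there are at most $m$ solo outputs on $w$.

The protocols $\Pi_1,\dots,\Pi_r$, followed by the decision function, thus form a layered protocol for $U_k$ with branching at most $m$. If $m<2^k$, every subgroup in the chain of Lemma 5 equals $K$. Then $K$ has a fixed point, a contradiction. This proves (2).

A pattern model that captured $\mathrm{WF}(\mathcal O)$ would be implementable and would solve every $U_k$, which (2) rules out. ∎

For transitive $T$ of degree $d$, the same proof gives the bound $d^k$. This is tight up to a factor that depends only on $n$. Indeed, $\mathrm{Alt}(S^k)$ has two generators, so $U_k$ can be chosen with a bounded number of input vectors. The pairs $(I,O)$ with $O\in\Delta(I)$ then form an implementable pattern model of size $O(d^k)$, in which the agents request $I$ and each observes its own entry of $O$.

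**Corollary 1 (Iteration loses power).** *Let $T$ be a twisted covering task, and fix $j$. Layered protocols with registers and at most $j$ instances of $T$ per layer solve strictly fewer tasks than $\mathrm{WF}(T)$. If $T$ has degree two, some task is solvable with two instances but not with any number of single-instance layers.*

*Proof.* Such protocols have branching at most $d^j$. By Lemmas 1 and 5, they cannot solve $U_k$ once $2^k>d^j$. For the second claim, take a graph cover on $S^2$ whose edge permutations and monodromy group are those of the construction above with $k=2$. Lemmas 2 and 3 solve it with two instances, and $\mathrm{Alt}(4)$ has no subgroup of index two. ∎

**Corollary 2 (Two agents).** *A two-agent wait-free model that solves a twisted covering task is captured by a pattern model if and only if it solves consensus.*

*Proof.* Theorem 2 gives one direction. Suppose that consensus is solvable. Take the two patterns in which exactly one agent hears the other, both with precondition $\top$. To implement a round, the agents write their states and use consensus to choose who is heard.

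This pattern model solves every wait-free solvable task in one round. The agent that hears nothing outputs the result of a fixed solo run on its input. The other agent knows both inputs, and completes that result to a legal pair. ∎

## 6 A partial converse for two agents

Lemma 5 shows that large groups force large rounds. We now show that, for two agents, nothing else does, provided that we replace implementability by the inability to solve consensus.

### 6.1 The symmetry groups of a task

For a two-agent task, put $H(u,v)=\Delta(u,v)$. Let $S(w)$ consist of the outputs that occur for $w$ with every possible input of the other agent. The task is *consensus-free* if all these sets are non-empty and the resulting diagram is consensus-free. Every wait-free protocol for the task respects this diagram. By Lemma 4(1), every task solvable in a wait-free model without consensus is therefore consensus-free.

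Write $[N]=\{1,\dots,N\}$. For $\xi\in F([N])$ with least support $[N]$, let $G_\xi$ be the group of permutations of $[N]$ that fix $\xi$. These are the *symmetry groups* of the task. For a covering task, the monodromy group is one of them.

A group has *width at most $m$* if it has a chain of subgroups that ends in the trivial group and has all indices at most $m$.

**Theorem 3.** *For every $m\ge1$ there is a two-agent pattern model $\mathcal D_m$ that does not solve consensus, and that solves every consensus-free two-agent task whose symmetry groups have width at most $m$.*

In particular, the single model $\mathcal D_1$ solves all consensus-free tasks with trivial symmetry groups, regardless of their size. We first define $\mathcal D_m$, then solve an algebraic form of the task, and finally turn that solution into a protocol.

### 6.2 The pattern model $\mathcal D_m$

Take operation symbols $\mathrm{id}$, $\mathrm{maj}$, $\mathrm{mal}$, and $\mathrm{sym}_k$ for $2\le k\le m$. Impose the following identities, where $\sigma$ ranges over the permutations of $[k]$:
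$$\mathrm{maj}(x,x,y)=\mathrm{id}(x),\qquad \mathrm{maj}(x,y,x)=\mathrm{id}(x),\qquad \mathrm{maj}(y,x,x)=\mathrm{id}(x),$$
$$\mathrm{mal}(x,y,y)=\mathrm{id}(x),\qquad \mathrm{mal}(y,y,x)=\mathrm{id}(x),$$
$$\mathrm{sym}_k(x,\dots,x)=\mathrm{id}(x),\qquad \mathrm{sym}_k(x_1,\dots,x_k)=\mathrm{sym}_k(x_{\sigma1},\dots,x_{\sigma k}).$$

They hold on every linearly ordered set under the following *standard interpretation*: $\mathrm{id}$ is the identity, $\mathrm{maj}$ is the median, $\mathrm{sym}_k$ is the minimum, and $\mathrm{mal}(x,y,z)$ is $z$ if $x=y$ and $x$ otherwise.

The requests of $\mathcal D_m$ are $\mathrm{snap}$, the operation symbols, and two requests $\varepsilon^-,\varepsilon^+$ for each identity $\varepsilon$. If $\varepsilon$ has left symbol $f$ and right symbol $f'$, we associate $f$ with $\varepsilon^-$ and $f'$ with $\varepsilon^+$. The following pairs of requests are allowed, in either assignment to the agents.

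- On $(\mathrm{snap},\mathrm{snap})$, the agents perform a round of IIS.
- On $(f,f)$, $(f,\varepsilon^-)$, or $(\varepsilon^+,f')$, both agents observe the same argument position, chosen by the adversary.
- On $(\varepsilon^-,\varepsilon^+)$, the adversary chooses a variable $z$ of $\varepsilon$. Each agent observes any position of $z$ on its own side of the identity. If there is none, it observes the name $z$.

There is one pattern for each allowed pair of requests and each outcome, with that pair as its precondition. Two patterns are $R_a$-related when $a$ makes the same request and the same observation, and likewise for $b$. Agents hear each other only in IIS rounds.

**Lemma 6.** *$\mathcal D_m$ does not solve consensus.*

*Proof.* Given a binary consensus protocol, assign a bit to each reachable state by backward induction. A final state gets its decision. A state that requests $\mathrm{snap}$ gets the bit of its successor that hears nothing. Any other state has one successor for each argument position. It gets the value of its operation on their bits, under the standard interpretation on $\{0,1\}$.

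We claim that the two states in any configuration have the same bit. For $\mathrm{snap}$, the three IIS patterns connect the two successors that hear nothing. For the second kind of pair, both agents apply the same operation to the same bits. For $(\varepsilon^-,\varepsilon^+)$, all successors that correspond to one variable are connected, and so have the same bit. The identity $\varepsilon$ then gives the claim.

The input vectors are connected, so all initial states have the same bit. But this bit is $0$ on input $(0,0)$ and $1$ on input $(1,1)$, because every operation maps constant arguments to that constant. ∎

### 6.3 Solving a task with $\mathcal D_m$

Let $E(X)$ be the set of expressions $f(x_1,\dots,x_k)$ with arguments in $X$, modulo the equivalence generated by instances of the identities. The standard interpretation shows that $x\mapsto\mathrm{id}(x)$ is injective. We thus have an increasing union
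$$A(X)=X\cup E(X)\cup E^2(X)\cup\cdots,$$
and maps $X\to Y$ act on it level by level.

An operation can be applied to elements of $A(X)$ at any sufficiently high level. The result may depend on the level. At each fixed level, however, the operations satisfy the identities and commute with maps $X\to Y$. This is all we use.

**Lemma 7.** *Let $F$ come from a consensus-free task whose symmetry groups have width at most $m$. There are maps $\varphi:F(X)\to A(X)$, for all finite $X$, such that $\varphi(h\xi)=h\varphi(\xi)$ for every map $h:X\to Y$.*

*Proof.* We use induction on the size $N$ of the least support. Choose one $\xi\in F([N])$ with least support $[N]$ from each orbit under permutations. It suffices to find $t\in A([N])$, fixed by $G_\xi$, such that
$$ht=\varphi(h\xi)\quad\text{for every non-injective map $h$ on }[N].\tag{$*$}$$
The right side is already defined, since $h\xi$ has a smaller support.

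To see that this suffices, note that every element whose least support has size $N$ equals $\iota\xi$ for one chosen $\xi$ and an injection $\iota$, unique up to $G_\xi$. Put $\varphi(\iota\xi)=\iota t$. This commutes with a map $h$ by definition if $h\iota$ is injective, and by $(*)$ otherwise.

For $N=1$, let $t$ be the element of $[1]$. Let $N\ge2$. For each pair $p\subseteq[N]$, let $C_p$ be the set of all $t$ that satisfy the equation in $(*)$ for every $h$ identifying the two points of $p$. It is enough to check this for a map $e$ that sends one point of $p$ to the other and fixes the rest, because $h=he$. In particular, $\varphi(e\xi)\in C_p$.

*Any two of these sets meet.* For distinct pairs $p,p'$, we can choose the maps $e,e'$ so that they commute: if the pairs share a point, map toward that point. Let
$$t=\mathrm{mal}\bigl(\varphi(e\xi),\ \varphi(ee'\xi),\ \varphi(e'\xi)\bigr).$$
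The identities give $et=\varphi(e\xi)$ and $e't=\varphi(e'\xi)$.

*All of them meet.* Suppose that any $j\ge2$ of the sets meet, and consider $j+1$ of them. For $i=1,2,3$, choose $t_i$ in all of these except possibly the $i$-th. Each set contains at least two of the $t_i$, and so contains $\mathrm{maj}(t_1,t_2,t_3)$.

*The intersection $C$ has a fixed point.* It is invariant under $G_\xi$, and closed under each $\mathrm{sym}_k$. Take a chain $G_\xi=G_0\ge\dots\ge G_l=1$ with indices between $2$ and $m$. Suppose that $t\in C$ is fixed by $G_{i+1}$, and let $g_1,\dots,g_k$ represent the left cosets of $G_{i+1}$ in $G_i$. Then $\mathrm{sym}_k(g_1t,\dots,g_kt)$ lies in $C$ and is fixed by $G_i$. Going up the chain gives the required $t$. ∎

*Proof of Theorem 3.* By Lemma 6, it remains to construct a protocol. For each input $w$, let $t_w\in A(S(w))$ be the image under $\varphi$ of the identity labeling of $S(w)$. Choose $r$ such that every $t_w$ lies in $E^r(S(w))$.

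On input $(u,v)$, let $Z$ be the set of components of $H(u,v)$. The map that sends a vertex to its component links the labelings of $u$ and $v$. By Lemma 7, $t_u$ and $t_v$ have the same image in $E^r(Z)$.

We maintain the following invariant for $i=r,\dots,0$. An agent with input $w$ that has never heard the other agent holds an element of $E^i(S(w))$. Any other agent knows the input vector and holds an element of $E^i(Z)$. The two elements have the same image in $E^i(Z)$.

To pass from $i$ to $i-1$, each agent represents its element as an operation applied to arguments of level $i-1$. For each configuration, fix a chain of instances of the identities that joins the images of the two expressions. Expand each instance of an identity $\varepsilon$ into the requests $f,\varepsilon^-,\varepsilon^+,f'$, or their reverse, each with the arguments of its side. By repeating the first entry, give all these paths a common length $3^j$.

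The agents run $j$ rounds of IIS and reach adjacent positions. An agent at its own end uses its own expression. An agent at any other position has learned the configuration, and so knows the path. Each agent now makes the request at its position, and keeps the argument that it observes. If it observes a variable name instead, it keeps the value substituted for that variable. The two values have the same image in $E^{i-1}(Z)$, which restores the invariant.

When $i=0$, each agent holds either a vertex or a component of $H(u,v)$, and the two determine the same component. An agent that holds a component picks one of its own vertices in it. For each configuration, fix a walk between the two vertices. These walks have odd length, so they can be padded to a common length $3^j$. After $j$ more rounds of IIS, the agents output the vertices at their positions. These form an edge of $H(u,v)=\Delta(u,v)$. ∎

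### 6.4 Order matters even for consensus

The models $\mathcal D_m$ are not implementable without consensus. In view of Lemma 6, iterating a round can therefore fail to solve consensus even when asynchronous instances of the same round succeed.

**Proposition 1.** *A two-agent wait-free model in which $\mathcal D_m$ is implementable solves consensus.*

*Proof.* Take two instances of a protocol for one round of $\mathcal D_m$. Read $\mathrm{maj}^j(t_1,t_2,t_3)$ as the strategy that requests $\mathrm{maj}$ from instance $j$ and continues with $t_s$ on observing position $s$. Consider the strategies
$$0,\qquad \mathrm{maj}^1(0,0,1),\qquad \mathrm{maj}^1\bigl(\mathrm{maj}^2(0,0,1),\mathrm{maj}^2(0,1,0),\mathrm{maj}^2(1,1,1)\bigr),$$
$$\mathrm{maj}^2\bigl(\mathrm{maj}^1(0,0,1),\mathrm{maj}^1(0,1,1),\mathrm{maj}^1(1,0,1)\bigr),\qquad \mathrm{maj}^2(0,1,1),\qquad 1.$$

The third and fourth differ only in the order of the two calls, so agents following them return the same bit. Every other consecutive pair differs by replacing leaves with majority nodes of the same value.

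Make these replacements one leaf at a time, passing through no call, $\mathrm{id}$, $\varepsilon^+$, $\varepsilon^-$, and $\mathrm{maj}$. An agent that observes a variable name returns the bit substituted for it. In the resulting chain, agents following consecutive strategies always return the same bit. Approximate agreement on the chain now solves consensus, as in Lemma 4. ∎

## 7 Related work

Communication pattern models were introduced in [23]. Castañeda, van Ditmarsch, Rosenblueth, and Velázquez axiomatized communication patterns [4] and showed that they are incomparable with action models in update expressivity [5]. That comparison concerns the epistemic models that an update produces. Ours concerns the tasks that can be solved, with no limit on the number of rounds.

Gafni and Rajsbaum [13] extended the simulation of [2] to objects that they call 01-tasks. Gafni, He, Kuznetsov, and Rieutord [12] captured $k$-set consensus by an iterated affine task. They noted that weak symmetry breaking has no affine representation. Theorem 2 excludes every finite round, affine or not, for the models to which it applies.

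Conde and Rajsbaum [6] showed that consensus is unsolvable in certain iterated models with safe-consensus objects. Their result depends on the order of operations inside a round, whereas our layers are arbitrary protocols. Fraigniaud, Paz, and Rajsbaum [10] give a general impossibility technique for iterated models with objects. Corollary 1 and Proposition 1 show that an iterated impossibility need not carry over to unrestricted use of the objects.

Covering tasks are due to Fraigniaud, Rajsbaum, and Travers [11]. Their epistemic analysis appears in [7], and a colorless version in [1]. Lo and Hadzilacos [18] introduced equality negation and placed it strictly between registers and consensus. Dupuis et al. [8] used divisibility of probabilities to show that no finite set of nonlocal boxes is universal; the divisibility condition in Lemma 1 is of that kind. Theorem 2 needs a different invariant, since all its tasks come from a single box.

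Several algebraic ingredients have precedents. Lemma 2 is a variant of the fact that Feistel-type maps generate alternating groups [9]. The intersection of supports in Lemma 4 is Trnková's argument for set functors [22]. The majority and Mal'tsev steps in Lemma 7 are the Chinese remainder argument for arithmetical varieties [20]. Simple groups obstruct symmetric operations in the work of Carvalho and Krokhin [3] and of Meyer and Starke [19]. Theorem 3 resembles the Krohn–Rhodes theorem [17], which builds automata from groups and one fixed group-free component.

## 8 Concluding Remarks

A constant-size description of a wait-free model is a special property of that model. It fails for every model that solves a twisted covering task but not two-agent consensus, including the model generated by one object with one-bit inputs and outputs. Agents that call $k$ instances in different orders can produce simple groups acting on at least $2^k$ outcomes, and no sequence of smaller implementable rounds can reproduce them.

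Two questions remain open. First, the hypotheses of Theorem 2 force nondeterminism: a protocol with deterministic objects is a single layer with branching one, so Lemma 5 prevents it from solving a twisted task without consensus. We do not know whether a finite deterministic object for three or more agents can fail to have a pattern model. Second, we have not determined which two-agent models are captured among those that solve no twisted covering task.
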